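\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\sech}{sech}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\MAP}{\mathrm{MAP}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\UB}{\mathrm{UB}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Price of Ignoring the Network\\ in Latent Sentiment Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much a latent sentiment detector loses by not knowing the social network. Expressed sentiments follow a ferromagnetic Ising prior with a uniform field $\pm\gamma$, and are observed through binary symmetric channels with cross-over probability $p<1/2$. The best network-blind detector, in the minimax sense, is the majority vote. We show that the largest factor by which knowledge of a large network can multiply the error exponent is
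\[
1/\max\{(1-2p)^2,\;1-e^{-4\gamma}\},
\]
up to a multiplier that always lies between $1/2$ and $8$, and that tends to $1$ when $\gamma\to0$ or $p\to1/2$. In these limits, a clique together with isolated users is extremal. On vertex-transitive networks, the factor is at most $3$ for all parameters. The analysis rests on a converse bound: no ferromagnetic network has a larger error exponent than independent users with the same individual accuracies.
\end{abstract}

\section{Introduction}
The posts on an Online Social Network (OSN) are much easier to obtain than the network itself. The graph of who follows whom is large, changes constantly, and is often withheld for reasons of privacy. An analyst may want only one bit from the OSN, namely whether the \emph{latent sentiment} on some issue is positive or negative. Such an analyst needs to know whether the graph is worth acquiring.

Prabhu, Negi and Rodrigues \cite{pnr} modeled this problem with an Ising prior on the expressed sentiments, and viewed the network as a weak channel code. They bounded the error probability of the Maximum A Posteriori (MAP) detector from above, and found larger error exponents for the complete, star and chain networks than for independent users. However, a network can help in two ways. It helps by \emph{existing}, because neighbors reinforce each other's sentiments. It also helps by being \emph{known}, because the detector can then treat different users differently. As we observe in Section II, the bound of \cite{pnr} measures only the first effect. It is exactly the Chernoff bound of the majority vote, which never looks at the graph.

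Tong and Negi \cite{tn1,tn2} later analyzed vote counting on stylized networks, with the realized majority or supermajority as the target. The detection of sparse fields from noiseless Ising spins is studied in \cite{mmy,bmr}, and \cite{bpk} shows that voting can be far worse than the Bayes rule when the couplings depend on the hypothesis. The work closest in spirit to ours is that of Chen and Wang \cite{cw}, who quantified the \emph{price of anonymity} for independent sensors with prescribed distributions. For independent voters, the optimal weights and their error rates are also well understood \cite{np,bk}. In our problem, the users are dependent, and their accuracies are themselves produced by the network. We address two questions which, to our knowledge, have not been posed.
\begin{enumerate}
\item By what factor can knowledge of the network multiply the error exponent?
\item Which networks are worth knowing?
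\end{enumerate}
Theorem~\ref{t:main} answers the first question over all ferromagnetic networks. The answer is asymptotically exact when the sentiment is weak or the measurements are very noisy, and is correct up to absolute constants otherwise. For the second question, we show that a large gain requires users of unequal accuracy. Our main tool is a converse (Theorem~\ref{t:bounds}) that holds on every graph and for all nonnegative couplings. It combines a sequential form of the classical change-of-measure argument \cite{sgb} with a correlation inequality of Ding, Song and Sun \cite{dss}.

Section II sets up the model and the two detectors. Section III states the main results, and Section IV applies them to several topologies. Section V concludes the paper. The proofs of the main results are in the Appendix.

\section{Network-blind sentiment detection problem}
\subsection{Model}
A \emph{network} on $n$ users is a collection of couplings $J_{ij}\ge0$, $i<j$. For $\bh\in\mathbb{R}^n$, let
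\[
Z(\bh)=\sum_{\bx\in\{-1,+1\}^n}\exp\Big\{\sum_{i<j}J_{ij}x_ix_j+\bh^T\bx\Big\},
\]
and let $\langle\cdot\rangle_{\bh}$ denote expectation under the corresponding Ising distribution. The model of \cite{pnr} is the case $J_{ij}=2\theta A_{ij}$, where $A$ is an adjacency matrix and $\theta$ is the inverse temperature.

The latent sentiment $t\in\{-1,+1\}$ is uniform. Given $t$, the expressed sentiments $\bx$ have the Ising distribution with field $\gamma t\be$, where $\gamma>0$ and $\be$ is the all-ones vector. The detector observes $\by$, obtained by flipping each $x_i$ independently with probability $p\in(0,1/2)$. Thus, $p(\by|\bx)\propto\exp\{\varepsilon\by^T\bx\}$, where $\tanh\varepsilon=1-2p$. We write
\[
\rho=1-2p,\qquad r=\rho^2,\qquad \tau=\tanh\gamma,\qquad \xi=1-e^{-4\gamma}=\frac{4\tau}{(1+\tau)^2}.
\]
Notice that $\tau\le\xi\le4\tau$. Let $M=\be^T\bx$, $S=\be^T\by$ and $p_\pm(\by)=p(\by|t=\pm1)$. The symbols $P$ and $E$ are conditional on $t=+1$.

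\subsection{MAP and majority detectors}
The MAP detector, which knows the network, has error probability
\[
P_{\MAP}=\frac12\sum_{\by}\min\{p_+(\by),p_-(\by)\}.
\]
The majority detector outputs the sign of $S$, breaking ties at random. Its error probability is $P_{\maj}=P(S<0)+\frac12P(S=0)$. It is the best network-blind detector, even among those that know everything except which user occupies which node.

\begin{proposition}\label{p:blind}
For every network and every detector, there is a relabeling of the nodes under which the detector errs with probability at least $P_{\maj}$.
\end{proposition}

Define the exponents $\alpha_{\MAP}=-\frac1n\log P_{\MAP}$ and $\alpha_{\maj}=-\frac1n\log P_{\maj}$. The \emph{price of ignoring the network}, and its worst case over large networks, are
\[
R=\frac{\alpha_{\MAP}}{\alpha_{\maj}}\ge1,\qquad K=K(\gamma,p)=\limsup_{n\to\infty}\ \sup_{J}R .
\]
Throughout, $o(1)$ refers to $n\to\infty$ with $\gamma$ and $p$ fixed. It is uniform over networks, except in specific examples, where it may depend on $\theta$.

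\subsection{The earlier bound as a bound on the majority detector}
For real $b$, let
\begin{equation}\label{e:phi}
u=\phi(b)=\atanh(\rho\tanh b),\qquad N(b)=\tfrac12\log\big(1+(1-r)\sinh^2b\big).
\end{equation}
A direct calculation gives
\begin{equation}\label{e:mgf}
E[e^{-by_i}|\bx]=\cosh b-\rho x_i\sinh b=e^{N(b)-ux_i}.
\end{equation}
Therefore,
\begin{equation}\label{e:ub}
P_{\maj}\le\inf_{b\ge0}E\,e^{-bS}=\inf_{b\ge0}\ e^{nN(b)}\,\frac{Z((\gamma-u)\be)}{Z(\gamma\be)}=:e^{-n\alpha_{\UB}}.
\end{equation}
Since $e^{2N(b)}=(\cosh2b+\cosh2\varepsilon)/(2\cosh^2\varepsilon)$, the right side is precisely the bound $P_{e,UB}$ of \cite[Theorem 1]{pnr}. Hence, $\alpha_{\UB}\le\alpha_{\maj}\le\alpha_{\MAP}$.

\section{Analysis of the price of ignoring the network}
\subsection{Worst-case price}
Our main result determines the worst case in terms of two numbers.

\begin{theorem}\label{t:main}
Let $K_0=1/\max\{r,\xi\}$ and $\eta=\min\{r,\xi\}$. There is an absolute constant $C$ such that, for all $\gamma>0$ and $0<p<1/2$,
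\begin{equation}\label{e:main}
\max\{1-\eta,\tfrac12\}\,K_0\ \le\ K\ \le\ \min\{1+C\eta,\,8\}\,K_0 .
\end{equation}
Moreover, for every fixed $\theta>0$, the graph in which $\lfloor\tau n/(1+\tau)\rfloor$ users form a clique and the others are isolated has $R\ge(1-\eta)K_0-o(1)$.
\end{theorem}

\emph{Proof:} See Appendices \ref{a:upper} and \ref{a:lower}.

Since $\eta K_0\le1$, the difference $|K-K_0|$ is bounded by an absolute constant. In addition,
\[
\lim_{\gamma\to0}K=\frac1{(1-2p)^2},\qquad \lim_{p\to1/2}K=\frac1{1-e^{-4\gamma}} .
\]
Thus, the price can be arbitrarily large, but only when the sentiment is weak \emph{and} the measurements are noisy.

One step of the proof is an exact reduction. A \emph{block network} is a partition of the users into blocks, with infinite couplings inside blocks and none between them. Each block is unanimous, the blocks are independent given $t$, and the sentiment of a block of size $c$ has mean $\tanh(\gamma tc)$.

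\begin{proposition}\label{p:block}
For all $n$, $\gamma$ and $p$, the supremum of $R$ over networks equals its maximum over block networks.
\end{proposition}

\subsection{Error probability bounds for a given network}
Let $m_i=Ex_i$ be the magnetization of user $i$, so that $y_i=t$ with probability $(1+\rho m_i)/2$. Let $\bar m=\frac1n\sum_im_i$, and
\[
U(z)=-\frac12\log(1-z^2),\qquad \bar U=\frac1n\sum_iU(\rho m_i),\qquad F=\frac1n\log\frac{Z(\gamma\be)}{Z(\mathbf 0)} .
\]
Here, $\bar U$ is the optimal exponent for \emph{independent} users with the same individual accuracies.

\begin{theorem}\label{t:bounds}
For every network and every $n$, the following hold.
\begin{enumerate}
\item[(a)] $P_{\MAP}\ge\frac12\,e^{-\varepsilon\sqrt n}\prod_{i}\sqrt{1-\rho^2m_i^2}$. Also, $P_{\MAP}\ge\frac14e^{-2nF}$.
\item[(b)] $1/\alpha_{\UB}\le1/U(\rho\bar m)+1/F$.
\item[(c)] If $r\le\tau$, then the vote with weights $b_i=\atanh(\rho m_i)$ errs with probability at most $\exp\{-(1-r/\tau)\,n\bar U\}$.
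\end{enumerate}
\end{theorem}

\emph{Proof:} See Appendix \ref{a:bounds}.

By part (a), $\alpha_{\MAP}\le\bar U+o(1)$. So, once the individual accuracies are fixed, ferromagnetic correlations cannot improve the exponent. By part (c), this converse is asymptotically tight on every network as $r/\tau\to0$.

\subsection{Ratio of error exponents}
We measure the heterogeneity of the users by $H=\frac1n\sum_im_i^2/\bar m^2\ge1$.

\begin{corollary}\label{c:het}
\begin{enumerate}
\item[(a)] If all $m_i$ are equal, as on a vertex-transitive network, then $R\le\alpha_{\MAP}/\alpha_{\UB}\le3+o(1)$.
\item[(b)] For every network, $R\le(H+r/\gamma)/(1-r)+o(1)$. If $r\le\tau$ and $r<1/4$, then also $R\ge(1-r/\tau)(1-4r)H-o(1)$.
\end{enumerate}
\end{corollary}

\emph{Proof:} See Appendix \ref{a:cor}.

For fixed $\gamma$ and $p$ close to $1/2$, the price of ignoring a large network is therefore close to its heterogeneity $H$.

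\section{Examples: Price of ignoring different networks}
We begin with the three topologies of \cite{pnr}.

The \emph{complete network} is invariant under relabeling, so Proposition~\ref{p:blind} gives $R=1$. For fixed $\theta>0$, the common exponent is $\min\{2\gamma,\log\cosh\varepsilon\}+o(1)$. This follows from Theorem~\ref{t:bounds}(a), since $F\le\gamma$ and $\bar U\le U(\rho)=\log\cosh\varepsilon$, and from \eqref{e:clique} below.

On the \emph{star network}, two observations with the same $S$ differ by a permutation of the leaves and at most two sign changes. Each sign change multiplies $p_\pm(\by)$ by at most $e^{2\varepsilon}$. So, averaging $p_\pm$ over relabelings increases it by at most a factor $e^{4\varepsilon}$. The majority detector is the Bayes rule for the averaged distributions (Appendix \ref{a:props}). Hence, $P_{\maj}\le e^{4\varepsilon}P_{\MAP}$ and $R=1+o(1)$. On these two networks, the whole gain in exponent is available to a detector that simply counts.

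The \emph{closed chain} is vertex-transitive, as is every periodic lattice. Corollary~\ref{c:het}(a) gives $R\le3+o(1)$ at every temperature, and shows that the exponent of \cite{pnr} is within the same factor of the truth.

The constant $3$ cannot be replaced by anything below $3/2$. Consider \emph{three disjoint cliques} of equal size, with $\theta>0$ fixed and $r=\xi<1/4$. By first taking a vote within each clique, we obtain $R\ge\frac32(1-4r)-o(1)$ (Appendix \ref{a:lower}).

Finally, the network of Theorem~\ref{t:main} consists of a tightly knit \emph{core} and a crowd of isolated users. When $\gamma$ is small, the core is small and reliable, and the majority vote drowns it in the noise of the crowd. A detector that listens to the core can be misled in two ways. The whole core can take the wrong side, at an exponential cost of $2\gamma$ per member. Alternatively, the channel noise can outvote the core, at a cost of $\log\cosh\varepsilon$ per member. These costs are equal exactly when $r=\xi$, which explains the two branches of $K_0$. For example, suppose that $30\%$ of the posts are misclassified. As $\gamma\to0$, knowing the core multiplies the exponent by a factor tending to $6.25$, and no network offers a larger factor in this limit.

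\section{Conclusion}
We have separated the benefit of having a network from the benefit of knowing it. For ferromagnetic priors with a uniform field, the latter is at most of order $1/\max\{(1-2p)^2,1-e^{-4\gamma}\}$. This expression is asymptotically exact when either term is small, and a core with an isolated crowd then attains it. When neither term is small, we have reduced the worst case to block networks, but have evaluated it only up to constants. We also leave open the best constant for vertex-transitive networks, which lies between $3/2$ and $3$.

\appendices
\section{Known inequalities}
We use the following results, valid for all couplings $J_{ij}\ge0$.
\begin{itemize}
\item \emph{Griffiths} \cite{ks}: for $\bh\ge0$, $\langle x_i\rangle_{\bh}$ is nondecreasing in each coupling.
\item \emph{FKG} \cite{fkg}: on all of $\mathbb{R}^n$, $\langle x_i\rangle_{\bh}$ is nondecreasing in each $h_j$.
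\item \emph{GHS} \cite{ghs}: the function $h\mapsto\langle x_i\rangle_{h\be}$ is concave on $[0,\infty)$.
\item \emph{Ding--Song--Sun} \cite[Theorem 1.1]{dss}: for all $\bg\in\mathbb{R}^n$ and $\bh\ge0$,
\begin{equation}\label{e:dss}
\langle x_i\rangle_{\bg+\bh}-\langle x_i\rangle_{\bg-\bh}\le2\langle x_i\rangle_{\bh}.
\end{equation}
\end{itemize}
Let $f(h)=\frac1n\log(Z(h\be)/Z(\mathbf0))$. Then $f(0)=f'(0)=0$, $f(\gamma)=F$ and $f'(\gamma)=\bar m$. The function $f'$ is increasing and concave on $[0,\infty)$. Together with Griffiths' inequality, this gives
\begin{equation}\label{e:basic}
\tau\le m_i\le1,\qquad \gamma\bar m/2\le F\le\gamma\bar m .
\end{equation}
We write $L=\log\cosh$, so that $U(\tanh b)=L(b)$. The derivative $\phi'(b)=\rho/(1+(1-r)\sinh^2b)$ is even, decreasing in $|b|$, and at most $\rho$. Flipping all spins shows that
\begin{equation}\label{e:flip}
P(M=-k)=e^{-2\gamma k}P(M=k).
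\end{equation}

\section{Proofs of Propositions \ref{p:blind} and \ref{p:block}}\label{a:props}
\emph{Proposition \ref{p:blind}.} As in \cite{cw}, we average over a uniformly random relabeling. The averaged likelihoods depend on $\by$ only through $S$. It suffices to show that the majority detector is the Bayes rule for them, that is, $P(S=s)\ge P(S=-s)$ for $s>0$. Let $w_k(s)=P(S=s|M=k)-P(S=-s|M=k)$. By symmetry of the channel,
\[
P(S=s)-P(S=-s)=\sum_{k>0}\big(P(M=k)-P(M=-k)\big)\,w_k(s).
\]
The first factor is nonnegative by \eqref{e:flip}. We claim that the odd function $w_k$ is nonnegative for $s\ge0$. This is clear if there are only $k$ users, all positive. Adding one positive and one negative user replaces $w_k(s)$ by
\[
a\,w_k(s-2)+(1-2a)\,w_k(s)+a\,w_k(s+2),\qquad a=p(1-p)\le1/4 .
\]
This is nonnegative for $s\ge2$. For $s=1$, it equals $(1-3a)w_k(1)+aw_k(3)\ge0$. The claim follows by induction. \hfill$\blacksquare$

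\emph{Proposition \ref{p:block}.} We use the Edwards--Sokal coupling \cite{es}. Given $\bx$, join each pair with $x_i=x_j$ independently with probability $1-e^{-2J_{ij}}$. Let $\omega$ be the partition into connected components. Given $\omega$ and $t$, the vector $\bx$ follows the block network $\omega$. The field enters the law of $\omega$ only through a factor $\cosh(\gamma tc)$ for each block of size $c$, so $\omega$ is independent of $t$. Therefore, $P_{\maj}=E\,P_{\maj}(\omega)$. Also, $P_{\MAP}\ge E\,P_{\MAP}(\omega)$, because revealing $\omega$ can only help.

Let $\kappa\ge1$ be the maximum of $R$ over block networks. By Jensen's inequality,
\[
P_{\maj}\le E\big[P_{\MAP}(\omega)^{1/\kappa}\big]\le P_{\MAP}^{1/\kappa},
\]
so $R\le\kappa$. Conversely, each block network is a limit of networks with finite couplings. \hfill$\blacksquare$

\section{Proof of Theorem \ref{t:bounds}}\label{a:bounds}
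\subsection{The converse}
We construct, one coordinate at a time, a distribution $Q$ that is close to both $p_+$ and $p_-$.

Fix $i$ and $y_1,\dots,y_{i-1}$. Given these observations and $t$, the vector $\bx$ is Ising with field $\bg+\gamma t\be$, where $\bg=\varepsilon(y_1,\dots,y_{i-1},0,\dots,0)$. Write
\[
\langle x_i\rangle_{\bg\pm\gamma\be}=\tanh(c\pm a),
\]
where $a>0$ by FKG and strict monotonicity in $h_i$. Subtracting $c$ from $g_i$ turns these two means into $\pm\tanh a$. Applying \eqref{e:dss} to the shifted field gives $\tanh a\le m_i$.

The conditional mean of $y_i$ under $t=\pm1$ is $\tanh w_\pm$, where $w_\pm=\phi(c\pm a)$. Since $\phi'$ is even and decreasing in absolute value,
\begin{equation}\label{e:delta}
\Delta:=\tfrac12(w_+-w_-)\le\phi(a)\le\atanh(\rho m_i)\le\varepsilon .
\end{equation}
Choose $z\in(w_-,w_+)$ with $\tanh z=(L(w_+)-L(w_-))/(2\Delta)$. Under $Q$, let $y_i$ have conditional mean $\tanh z$.

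The Kullback--Leibler divergences from this conditional law to those under $p_\pm$ are $L(w_\pm)-L(z)-(w_\pm-z)\tanh z$. By the choice of $z$, both equal the height $d$ of the chord of $L$ over $[w_-,w_+]$ above the point $(z,L(z))$. Integrating by parts twice,
\[
d=\int_{w_-}^{w_+}G(w)\sech^2w\,dw,
\]
where $G$ is the tent function that vanishes at $w_\pm$ and has its peak at $z$, with
\[
G(z)=(z-w_-)(w_+-z)/(2\Delta)\le\Delta/2 .
\]
For $0\le\ell\le\Delta/2$, the set $\{G>\ell\}$ is an interval of length at most $2(\Delta-2\ell)$. The integral of $\sech^2$ over such an interval is at most $2\tanh(\Delta-2\ell)$. Hence, by \eqref{e:delta},
\[
d\le\int_0^{\Delta/2}2\tanh(\Delta-2\ell)\,d\ell=L(\Delta)\le U(\rho m_i).
\]
The chain rule now gives $D(Q\|p_\pm)\le n\bar U$.

Let $l=p_+/p_-$. The $i$th increment of $\log l(\by)$ is $2\Delta y_i-L(w_+)+L(w_-)=2\Delta(y_i-\tanh z)$. Under $Q$, these are martingale differences with variance at most $4\varepsilon^2$. So, $E_Q|\log l|\le2\varepsilon\sqrt n$. By Jensen's inequality,
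\[
2P_{\MAP}=E_Q\Big[\frac{\sqrt{p_+p_-}}{Q}\,e^{-|\log l|/2}\Big]\ge e^{-n\bar U-\varepsilon\sqrt n},
\]
which is the first bound in (a).

The second bound is the standard Bhattacharyya estimate. Observing $\bx$ is at least as good as observing $\by$, so
\begin{equation}\label{e:noiseless}
P_{\MAP}\ge P_0:=\frac12\sum_{\bx}\min_tp(\bx|t)=P(M<0)+\tfrac12P(M=0).
\end{equation}
Since $\sum_{\bx}\sqrt{p(\bx|1)p(\bx|-1)}=e^{-nF}$, the Cauchy--Schwarz inequality gives $e^{-2nF}\le4P_0$.

\subsection{The majority vote}
By GHS, $f'''\le0$ on $[0,\infty)$. Thus, $(f'^2-2ff'')'=-2ff'''\ge0$, so $f'^2\ge2ff''$ and $\sqrt f$ is concave there. Bounding $\sqrt f$ by its tangent at $\gamma$ and squaring, we get
\begin{equation}\label{e:tan1}
F-f(\gamma-u)\ge\bar mu-\frac{(\bar mu)^2}{4F},\qquad0\le u\le\gamma .
\end{equation}
Let $b_*=\atanh(\rho\bar m)$ and $U_*=L(b_*)=U(\rho\bar m)$. The same argument for a single spin gives
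\begin{equation}\label{e:tan2}
U_*-L(b_*-b)\ge\rho\bar mb-\frac{(\rho\bar mb)^2}{4U_*},\qquad0\le b\le b_* .
\end{equation}
Averaging \eqref{e:mgf} over a spin of mean $m$ and using Jensen's inequality, we also have
\begin{equation}\label{e:jensen}
m\phi(b)-N(b)\ge-\log(\cosh b-\rho m\sinh b).
\end{equation}
For $m=\bar m$, the right side equals $U_*-L(b_*-b)$.

By \eqref{e:ub}, $\alpha_{\UB}=\sup_{b\ge0}[F-f(\gamma-u)-N(b)]$, where $u=\phi(b)$. We claim that, for every $b\ge0$,
\[
\alpha_{\UB}\ge\bar mu-\frac{(\bar mu)^2}{4F}-N(b).
\]
If $u\le\gamma$, this follows from \eqref{e:tan1}. Otherwise, take $b'<b$ with $\phi(b')=\gamma$. Then $\alpha_{\UB}\ge F-N(b')$, and the claim holds because $N(b')\le N(b)$ and $z-z^2/(4F)\le F$ for all $z$. Using \eqref{e:jensen} and $u\le\rho b$, we obtain
\[
\alpha_{\UB}\ge U_*-L(b_*-b)-\frac{(\rho\bar mb)^2}{4F},\qquad b\ge0 .
\]
It follows that $\alpha_{\UB}\ge z-z^2/(4U_*)-z^2/(4F)$ for every $z=\rho\bar mb\ge0$. For $b\le b_*$, this uses \eqref{e:tan2}. For $b>b_*$, it uses the last display at $b_*$. Maximizing over $z$ proves (b).

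\subsection{The weighted vote}
Let $u_i=\phi(b_i)=\atanh(rm_i)$. Since $r\le\tau$ and $\atanh$ is convex on $[0,1)$, we have $u_i\le\gamma r/\tau$. By FKG and then GHS, $\langle x_i\rangle_{\gamma\be-s\bu}\ge(1-sr/\tau)m_i$ for $0\le s\le1$. Integrating over $s$,
\[
\log\frac{Z(\gamma\be)}{Z(\gamma\be-\bu)}\ge\Big(1-\frac r{2\tau}\Big)\sum_iu_im_i .
\]
By \eqref{e:jensen}, $u_im_i-N(b_i)\ge U(\rho m_i)$. Also, $u_im_i\le b_i\tanh b_i\le2L(b_i)=2U(\rho m_i)$. Therefore, \eqref{e:mgf} gives $-\log E\exp\{-\sum_ib_iy_i\}\ge(1-r/\tau)n\bar U$, and (c) follows from Markov's inequality. \hfill$\blacksquare$

\section{Proof of Corollary \ref{c:het}}\label{a:cor}
By Theorem~\ref{t:bounds}(b) and \eqref{e:basic}, $\alpha_{\UB}$ is bounded below by a positive number depending only on $\gamma$ and $p$. So, parts (a) and (b) of that theorem give
\begin{equation}\label{e:star}
R\le\frac{\alpha_{\MAP}}{\alpha_{\UB}}\le\min\{\bar U,2F\}\Big(\frac1{U(\rho\bar m)}+\frac1F\Big)+o(1).
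\end{equation}
If all $m_i$ are equal, then $\bar U=U(\rho\bar m)$, and (a) follows. In general, we have
\[
\bar U\le\frac{rH\bar m^2}{2(1-r)},\qquad U(\rho\bar m)\ge\frac{r\bar m^2}2,\qquad F\ge\frac{\gamma\bar m}2,\qquad H\bar m\le1 .
\]
Substituting in \eqref{e:star} proves the upper bound in (b). For the lower bound, we use a standard change of measure.

\begin{lemma}\label{l:tilt}
Let the $y_i\in\{-1,+1\}$ be independent, with means $\mu_i\in[-\rho,\rho]$. Let $w<1$. Suppose that $\sum_i\nu_i\le1$, and that $|\mu_i|,|\nu_i|\le w$ whenever $\nu_i\ne\mu_i$. Then
\[
-\log P(S\le0)\le\sum_i\frac{(\mu_i-\nu_i)^2}{2(1-w^2)}+O(\sqrt n),
\]
where the implied constant depends only on $\rho$ and $w$.
\end{lemma}

\emph{Proof:} Let $Q$ be the product law with means $\nu_i$. The negative entropy of a spin of mean $z$ has second derivative $1/(1-z^2)$, so $D(Q\|P)$ is at most the displayed sum. For large $n$, the Berry--Esseen theorem gives $Q(S\le0)\ge1/3$. By Chebyshev's inequality, $\log(Q/P)\le D(Q\|P)+O(\sqrt n)$ with $Q$-probability at least $5/6$. Summing $P$ over the intersection of these events proves the lemma. \hfill$\blacksquare$

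Markov's inequality for $M+n\ge0$ gives $P(M\le n\bar m+1)\ge1/(2n+1)$. Given any $\bx$ in this event, apply Lemma~\ref{l:tilt} with $\mu_i=\rho x_i$, $\nu_i=\rho(x_i-\bar m)$ and $w=2\rho$. We obtain
\[
\alpha_{\maj}\le\frac{r\bar m^2}{2(1-4r)}+o(1).
\]
Theorem~\ref{t:bounds}(c) gives $\alpha_{\MAP}\ge(1-r/\tau)\,rH\bar m^2/2$. Dividing completes the proof. \hfill$\blacksquare$

\section{Proof of the upper bound in Theorem \ref{t:main}}\label{a:upper}
We prove three estimates:
\begin{align}
K&\le\frac{1+4r}{(1-r)\,\xi},\label{e:A}\\
K&\le2+6K_0,\label{e:B}\\
K&\le\frac1{(1-100\gamma)\,r}\qquad\text{if }\gamma\le1/400.\label{e:C}
\end{align}
They imply the upper bound in \eqref{e:main}. Indeed, \eqref{e:B} gives $K\le8K_0$, which suffices when $\eta>1/110$. When $\eta\le1/110$ and $\eta=r$, we use \eqref{e:A}. When $\eta\le1/110$ and $\eta=\xi$, we have $\gamma\le\eta/(4(1-\eta))<1/400$, and we use \eqref{e:C}.

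\subsection{Noisy measurements: proof of \eqref{e:A}}
Averaging $(m_i-\tau)(1-m_i)\ge0$ over $i$ gives Kantorovich's inequality,
\begin{equation}\label{e:kant}
H\le\frac{(1+\tau)\bar m-\tau}{\bar m^2}\le\frac{(1+\tau)^2}{4\tau}=\frac1\xi .
\end{equation}
Since $1/\gamma\le4/\xi$, Corollary~\ref{c:het}(b) gives \eqref{e:A}.

\subsection{All parameters: proof of \eqref{e:B}}
The function $U(z)/z^2$ is increasing on $(0,1)$. So, $U(\rho\bar m)\ge(\bar m/\tau)^2U(\rho\tau)$ and $\bar U\le H\bar m^2U(\rho)$. Also, $F\le\gamma\bar m^2/\tau$. By \eqref{e:star} and \eqref{e:kant},
\begin{equation}\label{e:B1}
K\le2+\frac{\min\{\tau^2U(\rho)/\xi,\ 2\gamma\tau\}}{U(\rho\tau)} .
\end{equation}
We claim that $U(\sqrt\xi\,\tau)\ge\xi\gamma\tau/3$. For $\gamma\le1.2$, this follows from $U(z)\ge z^2/2$ and $\gamma\le1.5\,\tau$. For $\gamma\ge1.2$, we have $1-\xi\tau^2\le e^{-4\gamma}+4e^{-2\gamma}\le4.1\,e^{-2\gamma}$, so $U(\sqrt\xi\,\tau)\ge\gamma-0.71\ge\gamma/3$.

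If $r\ge\xi$, then $U(\rho\tau)\ge(r/\xi)U(\sqrt\xi\,\tau)\ge r\gamma\tau/3$, and the fraction in \eqref{e:B1} is at most $6/r$.

Now let $r\le\xi$. The ratio $U(\rho)/U(\rho\tau)$ increases with $\rho$, because both terms vanish at $0$ and the ratio of their derivatives, $(1-r\tau^2)/(\tau^2(1-r))$, increases. Since $U(\sqrt\xi)=2\gamma$, we get $\tau^2U(\rho)/U(\rho\tau)\le6\tau/\xi\le6$. So, the fraction is at most $6/\xi$.

\subsection{Weak sentiment: proof of \eqref{e:C}}
By Proposition~\ref{p:block}, we may consider a block network, with block sizes $c_j$. Let $\gamma\le1/400$, $q=1-r$ and $s=(1-100\gamma)r$. Define $\alpha_0$ by $P(M\le0)=e^{-n\alpha_0}$. We will show that, for all $n\ge n_0(\gamma)$,
\begin{equation}\label{e:goal}
P(S\le0)\le5\,e^{\sqrt n-sn\alpha_0}.
\end{equation}
With \eqref{e:noiseless}, this gives $\alpha_{\maj}\ge s\,\alpha_{\MAP}-o(1)$. The positive lower bound on $\alpha_{\maj}$ from Appendix \ref{a:cor} extends to block networks by continuity, so \eqref{e:C} follows.

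For $0\le u<\rho$, there is a $b\ge0$ with $\phi(b)=u$, and it satisfies $\tanh b\le u/\rho$. By \eqref{e:phi} and \eqref{e:mgf},
\begin{equation}\label{e:cond}
P(S\le0\,|\,\bx)\le\exp\Big\{-uM+\frac{nqu^2}{2(r-u^2)}\Big\}.
\end{equation}

\emph{Case 1: $\alpha_0\ge9\gamma^2$.} Let $\lambda=r(1+q)=1-q^2$ and $u=2\gamma\lambda$. Then $u\le4\gamma r$ and $u^2\le r/9$, so
\[
\frac{qu^2}{2(r-u^2)}\le9qr\gamma^2\le qr\alpha_0 .
\]
By \eqref{e:flip}, $E\min\{1,e^{-2\gamma M}\}\le2e^{-n\alpha_0}$. The left side of \eqref{e:cond} is also at most $1$. So, by Jensen's inequality,
\[
P(S\le0)\le e^{nqr\alpha_0}E\big[\min\{1,e^{-2\gamma M}\}^{\lambda}\big]\le2e^{n(qr-\lambda)\alpha_0}=2e^{-nr\alpha_0}.
\]

\emph{Case 2: $\alpha_0<9\gamma^2$.} We first show that most users lie in small blocks. Since $e^{-n\alpha_0}\le Ee^{-\gamma M}=\prod_j\sech(\gamma c_j)$, we have $\sum_jL(\gamma c_j)\le9\gamma^2n$. Call a block \emph{large} if $\gamma c_j>1/5$, and \emph{small} otherwise. For $z\ge1/5$, we have $L(z)/z\ge5L(1/5)>9/91$. So, the large blocks contain at most $91\gamma n$ users.

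Let $T$ be the contribution of the large blocks to $M$, and let $\Lambda(u)=\frac1n\log E[e^{-uM}|T]$. Then
\[
\Lambda''(u)=\frac1n\sum_{j\text{ small}}c_j^2\sech^2\big((\gamma-u)c_j\big).
\]
Let $0\le u\le5\gamma$. A term with $c_j=1$ is at least $1-16\gamma^2$. A term with $c_j\ge2$ is at least $c_j$, because $\sech^2(4/5)>1/2$. Hence,
\[
\Lambda''(u)\ge(1-91\gamma)(1-16\gamma^2)\ge v:=1-92\gamma\ge0.77 .
\]
Let $u_*$ minimize $\Lambda$ on $[0,5\gamma]$, and let $I=-\Lambda(u_*)$. Both depend on $T$. By strong convexity and $\Lambda(0)=0$,
\[
\Lambda(su_*)\le-sI-\tfrac v2\,s(1-s)u_*^2 .
\]
We apply \eqref{e:cond} with $u=su_*$. Since $u^2\le25\gamma^2r$, $q\le1-s$ and $s/r\le v(1-25\gamma^2)$,
\[
\frac{qu^2}{2(r-u^2)}\le\frac{qs^2u_*^2}{2r(1-25\gamma^2)}\le\tfrac v2\,s(1-s)u_*^2 .
\]
Thus, the gain from strong convexity absorbs the channel noise, and
\begin{equation}\label{e:sI}
P(S\le0\,|\,T)\le e^{-nsI}.
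\end{equation}

It remains to compare $I$ with the noiseless error probability. If $u_*=5\gamma$, then $\Lambda'(u_*)\le0$, and strong convexity gives $I\ge\frac v2(5\gamma)^2>9\gamma^2>\alpha_0$.

If $u_*<5\gamma$, then $\Lambda'(u_*)\ge0$ and $u_*\Lambda'(u_*)=0$. Let $\tilde P$ be the law $P(\cdot|T)$ tilted by $e^{-u_*M}$. Under $\tilde P$, the variable $M$ has mean $\mu=-n\Lambda'(u_*)\le0$, with $u_*\mu=0$. Its variance $\sigma^2$ lies in $[vn,n/(5\gamma)]$, and $M-T$ is a sum of independent terms bounded by $1/(5\gamma)$. By the Berry--Esseen theorem, $\tilde P(\mu-\sigma\le M\le\mu)\ge1/4$ for $n\ge n_0(\gamma)$. Since $u_*\sigma\le\sqrt n$,
\[
P(M\le0\,|\,T)=e^{-nI}\,\tilde E\big[e^{u_*M}\mathbf 1(M\le0)\big]\ge\tfrac14e^{-nI-\sqrt n}.
\]
So, for every $T$, we have $e^{-nI}\le e^{-n\alpha_0}+4e^{\sqrt n}P(M\le0|T)$. Averaging gives $Ee^{-nI}\le5e^{\sqrt n-n\alpha_0}$. By \eqref{e:sI} and Jensen's inequality, $P(S\le0)\le(Ee^{-nI})^s$, which proves \eqref{e:goal}. \hfill$\blacksquare$

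\section{Proof of the lower bounds}\label{a:lower}
\subsection{A clique with isolated users}
Consider a clique of $k$ users with couplings $2\theta>0$, together with $n-k$ isolated users. Let $j$ be the number of negative sentiments in the clique. Relative to the all-positive configuration, each clique configuration has weight $e^{-4\theta j(k-j)-2\gamma j}$. These weights sum to at most $2(1+e^{-2\theta k})^k$. So, for large $k$,
\begin{equation}\label{e:unan}
P(j=0)\ge\tfrac13,\qquad P(j=k)\ge\tfrac13e^{-2\gamma k}.
\end{equation}
Also, $P(\sqrt k<j<k-\sqrt k)\le2^ke^{-4\theta\sqrt k(k-\sqrt k)}$, and $P(j\ge k-\sqrt k)\le e^{-2\gamma(k-2\sqrt k)}$ by \eqref{e:flip} applied to the clique. Hence, $P(j>\sqrt k)\le e^{-2\gamma k+o(k)}$.

Take a vote with weight $b_i=\varepsilon$ on the clique and $b_i=\atanh(\rho\tau)$ elsewhere. Given the clique sentiments, the expectation of $\exp\{-\sum_ib_iy_i\}$ is at most $e^{2\varepsilon j-kU(\rho)-(n-k)U(\rho\tau)}$. So, this vote errs with probability at most
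\begin{equation}\label{e:clique}
e^{o(k)}\big(e^{-2\gamma k}+e^{-kU(\rho)-(n-k)U(\rho\tau)}\big).
\end{equation}
Now let $k=\lfloor\delta n\rfloor$, with $\delta=\tau/(1+\tau)$. Since $\delta+(1-\delta)\tau^2=\tau$ and $U(z)\ge z^2/2$,
\[
\alpha_{\MAP}\ge\min\{2\gamma\delta,\ r\tau/2\}-o(1).
\]
For the majority detector, condition on $j=0$, using \eqref{e:unan}. The $y_i$ are then independent, with means $\rho$ on the clique and $\rho\tau$ elsewhere. These means sum to at most $2\rho\delta n$. We apply Lemma~\ref{l:tilt} in two ways.
\begin{itemize}
\item Lowering every mean by $2\rho\delta$, with $w=\rho$, gives $\alpha_{\maj}\le2r\delta^2/(1-r)+o(1)$.
\item Changing the means of the isolated users to $-\rho\tau$, with $w=\tau$, gives
\[
\alpha_{\maj}\le\frac{2(1-\delta)r\tau^2}{1-\tau^2}+o(1)=\frac{2r\delta^2}{1-\tau}+o(1).
\]
\end{itemize}
Since $\min\{r,\tau\}\le\eta$, $\gamma\ge\delta$ and $\tau/(4\delta^2)=1/\xi$, we conclude that
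\[
R\ge(1-\eta)\min\Big\{\frac{\gamma}{r\delta},\ \frac{\tau}{4\delta^2}\Big\}-o(1)\ge(1-\eta)K_0-o(1).
\]
In particular, $K\ge K_0-1$. Together with $K\ge1$, this gives $K\ge K_0/2$, and completes the proof of Theorem~\ref{t:main}. \hfill$\blacksquare$

\subsection{Three equal cliques}
Let $n=3k$ and $r=\xi<1/4$, so that $U(\rho)=2\gamma$ and $r\le4\gamma$. By \eqref{e:clique} without isolated users, the vote within one clique errs with probability at most $e^{-2\gamma k+o(k)}$. The three votes are independent given $t$. Taking their majority shows that $\alpha_{\MAP}\ge4\gamma/3-o(1)$.

By \eqref{e:unan}, with probability at least $e^{-2\gamma k}/27$, one clique is entirely negative and the other two are entirely positive. On this event, apply Lemma~\ref{l:tilt} with $\mu_i=\rho x_i$, $\nu_i=\rho(x_i-1/3)$ and $w=2\rho$. We obtain
\[
\alpha_{\maj}\le\frac{2\gamma}3+\frac r{18(1-4r)}+o(1)\le\frac{8\gamma}{9(1-4r)}+o(1).
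\]
Therefore, $R\ge\frac32(1-4r)-o(1)$. \hfill$\blacksquare$

\end{document}
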